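\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{\bf Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dx}{{\Delta x}}
\newcommand{\Um}{\mathbf U}
\newcommand{\BL}{\mathbf{BCL}}
\newcommand{\uh}{u_{h,\dx}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Sharp error estimates for the approximation\\ of optimal control problems on flat stratified domains}
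\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the error of semi-Lagrangian schemes for control problems on a finite flat stratification of $\R^N$, with Lipschitz data on each stratum and normal controllability. Let $d$ be the depth of the stratification. If the value function is Lipschitz, the scheme has access to the motions along the strata, and $\dx/h$ is below an explicit constant, then the uniform error is $O\big(h^{1/(d+1)}+(\dx^2/h)^{1/(d+2)}\big)$. A positive power of this bound holds without the Lipschitz assumption on the value function. Both exponents are optimal for every $d\ge1$. In the subclass where the dynamics assigned to each stratum is tangent to it, we prove optimality up to one unit of depth. We also show that the convergence theorem of Cacace and Camilli \cite{CC} needs a condition on the motions along the strata.
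\end{abstract}

\section{Introduction}
In a control problem on a stratified domain, the state space is divided into submanifolds of various dimensions, each with its own dynamics and cost. These problems were introduced by Bressan and Hong \cite{BH}. Barles and Chasseigne \cite{BC} proved that, under normal controllability and tangential continuity, the value function $\Um$ is the only solution of a Hamilton-Jacobi equation supplemented by one inequality on each stratum.

Cacace and Camilli \cite{CC} proposed a semi-Lagrangian scheme for this problem, with time step $h$ and mesh size $\dx$. Their main result, \cite[Theorem 3.4]{CC}, states that the discrete solutions $\uh$ converge to $\Um$ when $h\to0$ and $\dx/h\to0$. The proof uses half-relaxed limits and gives no rate. A convergence theorem for monotone schemes in a related stratified setting is due to Jerhaoui and Zidani \cite{JZ}. Rates are known in more special situations. For Lipschitz differential inclusions with convex values, Euler's method has order one \cite{DF}; see \cite{FF} for semi-Lagrangian schemes with continuous data. On one-dimensional junctions and networks, error estimates are proved in \cite{GK,Mo} for finite differences and, with order $1/2$, in \cite{CFF,CCP} for semi-Lagrangian schemes. An $L^1$ estimate for discontinuous eikonal equations is given in \cite{FeF}. We know of no error estimate for general stratified problems.

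Here we show that the order of convergence is governed by the \emph{depth} $d\le N$ of the stratification, that is, the maximal length of a chain of strata in which each lies in the boundary of the next. We consider finitely many flat strata, Lipschitz data on each of them, and normal controllability. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:rate}
\|\uh-\Um\|_\infty\le C\eps_d,\qquad \eps_d:=h^{\frac1{d+1}}+\Big(\frac{\dx^2}{h}\Big)^{\frac1{d+2}},
\end{equation}
provided that $\Um$ is Lipschitz, $\dx/h$ is below an explicit constant, and the scheme satisfies a sliding condition [S]. The value function is Lipschitz under full controllability or for a large discount; otherwise we obtain a positive power of $\eps_d$. The ratio $\dx/h$ need not vanish, and the simplices may be arbitrarily thin. For every $d$ we exhibit a single problem, with $\Um\equiv0$, whose error is comparable to $\eps_d$ throughout this range of $h$ and $\dx$. Thus no positive order is valid in all dimensions.

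Condition [S] always holds for the convexified scheme of \cite[Remark 3.5]{CC}. For the basic scheme of that paper, it holds for eikonal data, and also when the tangential Hamiltonian of each stratum equals the Hamiltonian of the controls assigned to it. This equality is used at the end of the proof of \cite[Theorem 3.4]{CC}, but it does not follow from the hypotheses, and Proposition \ref{pro:counter} shows that the theorem can fail without it. All our references to \cite{CC} concern the arXiv version of July 2022.

The proof compares the scheme with the control problem over a time of order $\eps_d$. On such an interval any path can be straightened, using one length scale for each depth, and the straightened path can be followed by both the discrete and the continuous system. Replacing a path by a segment between its first and last visit to an interface is a familiar idea, see for instance \cite{IMZ}, and induction over the strata is used in \cite{BH,BC}. The interpretation of interpolation as a Markov chain is classical \cite{KD}.

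Section \ref{sec:cont} describes the control problem and two of its properties. Section \ref{sec:scheme} contains the scheme and the error estimate. Section \ref{sec:ex} is devoted to the examples.

\section{Optimal control problems on stratified domains}\label{sec:cont}
\begin{defi}
A \emph{finite flat stratification} is a partition of $\R^N$ into finitely many connected sets, called strata, such that
\begin{itemize}
\item[(i)] each stratum $S$ is open in its affine hull $\aff S$;
\item[(ii)] if $S\ne S'$ and $S\cap\overline{S'}\neq\emptyset$, then $S\subset\overline{S'}$ and $\dim S<\dim S'$.
\end{itemize}
We write $S\preceq S'$ if $S\subset\overline{S'}$. The \emph{depth} of $S$ is the largest $j$ for which there is a chain $S=S_0\prec S_1\prec\dots\prec S_j$. The largest depth of a stratum is denoted by $d$.
\end{defi}
The connected components $\mathbf M^{k,j}$ considered in \cite{CC} form such a partition, by \cite[Lemma 3.2]{BC}. The strata of depth $0$ are those which are open in $\R^N$; we call them \emph{open strata}. We assume $d\ge1$. We denote by $V_S$ the direction of $\aff S$ and by $Q_S$ the orthogonal projection onto $V_S^\perp$.

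For each stratum $S$ and each $x\in\R^N$, we are given a nonempty compact convex set $E_S(x)\subset\R^{N+2}$ of \emph{controls} $z=(b,c,\ell)$, whose entries are a velocity, a discount factor and a running cost. We set
\[
F_S(x)=\co\bigcup_{S'\succeq S}E_{S'}(x),\qquad \BL(x)=F_S(x)\quad\text{for }x\in S.
\]
Note that $F_{S'}\subset F_S$ if $S\preceq S'$. Our assumptions are the following.
\begin{itemize}
\item[{[A1]}] There are $M\ge1$ and $\bar c>0$ such that $|z|\le M$ and $c\ge\bar c$ for all controls.
\item[{[A2]}] The maps $E_S$ are $\kappa$-Lipschitz for the Hausdorff distance.
\item[{[A3]}] There is $\delta\in(0,1]$ such that, if $x\in S\preceq\Omega$ with $\Omega$ open, every $q\in V_S^\perp$ with $|q|\le2\delta$ equals $Q_Sb$ for some $z\in E_\Omega(x)$.
\end{itemize}
Assumption [A3] follows from the normal controllability condition [H3] of \cite{CC}. We say that the data are \emph{tangent} if $b\in V_S$ for all $z\in E_S(x)$ and $x\in S$. This is required in \cite[Theorem 3.4]{CC}, but not in \cite[Section 2 and Remark 3.5]{CC}, and we do not assume it.

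A \emph{trajectory} from $x$ is a Lipschitz solution $Z=(X,D,L)$ of $\dot Z\in\BL(X)$ with $Z(0)=(x,0,0)$. Taking infima over the trajectories from $x$, we define
\[
\Um(x)=\inf\int_0^\infty e^{-D}\dot L\,ds,\qquad
\cS_t\phi(x)=\inf\Big\{\int_0^te^{-D}\dot L\,ds+e^{-D(t)}\phi(X(t))\Big\}.
\]
By dynamic programming, $\cS_{t+s}=\cS_t\cS_s$ and $\cS_t\Um=\Um$. Under the hypotheses of \cite[Theorem 2.3]{CC}, $\Um$ is the unique stratified solution of the Bellman equation; our proofs do not use this characterization.

The map $\BL$ is upper semicontinuous. We use two standard facts on bounded differential inclusions with nonempty compact convex values which are upper semicontinuous in the state \cite{AC,De}. Solutions exist, also when the dependence on time is only measurable. In the autonomous case, uniform limits of Euler polygons with vanishing step are solutions. From now on, $C$ denotes constants that depend only on the stratification and the data.

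\begin{lem}\label{lem:geo}
There are $\Lambda\ge1$ and $r_*>0$ such that, for every open ball $B=B(x,r)$ with $r\le r_*$, some stratum $S_B$ has the following properties.
\begin{itemize}
\item[(i)] $\dist(x,S_B)\le\Lambda r$, and $S_B\preceq S$ for every stratum $S$ meeting $B$.
\item[(ii)] Two points of $B$ with the same image under $Q_{S_B}$ lie in the same stratum.
\item[(iii)] If $\Omega$ is an open stratum meeting $B$, $y\in B$, $q\in V_{S_B}^\perp$ and $|q|\le\delta$, then $Q_{S_B}b=q$ for some $z\in E_\Omega(y)$.
\end{itemize}
\end{lem}
\begin{proof}
The set $\overline S\setminus S$ lies in finitely many hyperplanes of $\aff S$. Each open cell cut out by them is contained in $S$ or disjoint from it. Hence $\overline S$ is a finite union of closed convex polyhedra, which we describe by linear inequalities with unit normals.

For every stratum meeting $B$, select one of its polyhedra meeting $B$. The point $x$ violates the resulting system of inequalities by at most $r$, and only finitely many systems can occur. For an infeasible system the largest violation has a positive minimum over $\R^N$, so our system is feasible if $r_*$ is small. By Hoffman's theorem \cite{Ho}, the distance to the solution set of a feasible linear system is at most a constant times the largest violation. Thus there is a solution within distance $\Lambda r$ of $x$, and its stratum $S_B$ satisfies (i).

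By (i), $V_{S_B}\subset V_S$ for every $S$ meeting $B$. The strata therefore cut the convex set $B\cap(y+V_{S_B})$ into relatively open subsets, and (ii) follows by connectedness. Finally, take $\kappa(\Lambda+1)r_*<\delta$. The compact convex set $\{Q_{S_B}b:z\in E_\Omega(y)\}$ is within Hausdorff distance $\delta$ of a set containing the ball of radius $2\delta$ of $V_{S_B}^\perp$. Comparing support functions gives (iii).
\end{proof}

\begin{pro}\label{pro:lip}
There is $K>0$ such that, for every trajectory $Z$ from $x$ and every $x'$, some trajectory $Z'$ from $x'$ satisfies
\begin{equation}\label{eq:shadow}
|Z'(t)-Z(t)|\le Ce^{Kt}|x-x'|,\qquad t\ge0.
\end{equation}
If $K<\bar c$, then $\Um$ is Lipschitz. If $K>\bar c$, then $\Lip(\cS_t0)\le Ce^{(K-\bar c)t}$.
\end{pro}
\begin{proof}
It suffices to prove \eqref{eq:shadow} for $t\le t_0$ and $|x-x'|\le t_0$, with a small fixed $t_0$. The general case follows by inserting points between $x$ and $x'$ and iterating in time.

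Let $B=B(x,r_*)$ and $Q=Q_{S_B}$. For small $t_0$ all paths below stay in $B$. By Lemma \ref{lem:geo}(iii), we can move from $x'$ with constant $Qb$ and reach, at time $t_1=|Q(x-x')|/\delta$, a position with projection $Qx$. The state $W_0\in\R^{N+2}$ at that time satisfies $|W_0-Z(0)|\le C|x-x'|$.

Let $S(s)$ be the stratum of $X(s)$. For $y\in B$ put $\lambda(s,y)=\kappa|y-X(s)|/\delta$ and
\[
\Psi(s,y)=\big\{z\in(1+\lambda)F_{S(s)}(y):\ Qb=Q\dot X(s),\ |z-\dot Z(s)|\le(\delta+M)\lambda\big\}.
\]
This set contains $z_1+\lambda z_2$, where $z_1,z_2\in F_{S(s)}(y)$ are chosen with $|z_1-\dot Z(s)|\le\delta\lambda$ and $\lambda Qb_2=Q(\dot X(s)-b_1)$. Moreover $\Psi$ has compact convex values, is measurable in $s$ and is upper semicontinuous in $y$. Let $W$ solve $\dot W\in\Psi(s,Y)$, $W(0)=W_0$, where $Y$ is the position component of $W$. Gronwall's lemma gives $|W-Z|\le C|x-x'|$. Since $QY=QX$, we have $Y(s)\in S(s)$. Hence the change of time $t(s)=t_1+\int_0^s(1+\lambda)$ turns $W$ into a solution of $\dot Z'\in\BL(X')$. As $0\le t(s)-s\le C|x-x'|$, this proves \eqref{eq:shadow}.

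Integrating by parts, the costs of $Z'$ and $Z$ on $[0,t]$ differ by
\[
\int_0^t(e^{-D'}-e^{-D})\dot L'\,ds+e^{-D(t)}(L'-L)(t)+\int_0^t\dot De^{-D}(L'-L)\,ds .
\]
This is at most $C|x-x'|\big(e^{(K-\bar c)t}+\int_0^te^{(K-\bar c)s}ds\big)$, which gives the remaining assertions.
\end{proof}

\begin{rem}\label{rem:lip}
Adding the same constant to all discount factors does not affect \eqref{eq:shadow}, so $\Um$ is Lipschitz when this constant is large. For any discount, dynamic programming shows that $\Um$ is Lipschitz under full controllability, that is, if a fixed ball of velocities centred at $0$ is available everywhere.
\end{rem}

\section{An error estimate for the semi-Lagrangian scheme}\label{sec:scheme}
We fix a locally finite triangulation of $\R^N$ by simplices of diameter at most $\dx$. As in \cite{CC} it is \emph{adapted}: the relative interior of each simplex, of any dimension, lies in a single stratum. Let $I$ be the piecewise linear interpolation. For $0<h<1/M$, the scheme is
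\begin{equation}\label{eq:scheme}
u(x)=\cT u(x):=\inf_{z\in G(x)}\big\{(1-hc)\,I[u](x+hb)+h\ell\big\}\quad\text{at every vertex }x,
\end{equation}
where the control sets satisfy
\[
G_0(x):=\bigcup_{S:\,x\in\overline S}E_S(x)\ \subset\ G(x)\ \subset\ \BL(x).
\]
The choice $G=G_0$ is the scheme (3.3) of \cite{CC}, and $G=\BL$ is that of \cite[Remark 3.5]{CC}. The operator $\cT$ is monotone and contracts the supremum norm by the factor $1-\bar ch$. We denote by $\uh$ the interpolant of its unique bounded fixed point. Both $|\uh|$ and $|\Um|$ are bounded by $M/\bar c$.

For $x\in S$, let $F_S^\top(x)=\{z\in F_S(x):b\in V_S\}$. The sliding condition reads as follows.
\begin{itemize}
\item[{[S]}] On each stratum $S$ which is not open, there is a Lipschitz map $G_S$ with compact values such that $G_S(x)\subset G(x)$ and $\co G_S(x)=F_S^\top(x)$.
\end{itemize}
The Lipschitz constants of the maps $G_S$ are counted among the data.

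\begin{pro}\label{pro:S}
Assume [A1]--[A3]. For $x\in S$ and $z\in F_S(x)$,
\begin{equation}\label{eq:tang}
\dist(z,F_S^\top(x))\le 2M\delta^{-1}|Q_Sb|.
\end{equation}
Moreover [S] holds in each of the following cases, in case (ii) after a modification of the data that changes neither $\Um$ nor $\uh$.
\begin{itemize}
\item[(i)] $G=\BL$.
\item[(ii)] $G=G_0$, the data are tangent, and $-b\cdot p+cr-\ell$ has the same maximum over $F_S^\top(x)$ and over $E_S(x)$, for all $S$, $x\in S$, $r$ and $p$. In the notation of \cite{CC}, this means $H^k=H^{k,j}$.
\item[(iii)] $G=G_0$ and $E_S(x)=\{(v_S(x)\alpha,c_S,\ell_S(x)):\alpha\in V_S,\ |\alpha|\le1\}$, with scalar $v_S\ge0$.
\end{itemize}
\end{pro}
\begin{proof}
Let $\lambda=|Q_Sb|/\delta$. By [A3] there is $z'\in F_S(x)$ with $\lambda Q_Sb'=-Q_Sb$. Then $(z+\lambda z')/(1+\lambda)\in F_S^\top(x)$, which proves \eqref{eq:tang}. It follows that $F_S^\top$ is Lipschitz on $S$, and in case (i) we take $G_S=F_S^\top$.

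In case (ii), add to each control $(b,c,\ell)$ all the controls $(b,c,\ell')$ with $\ell\le\ell'\le M$. By convex duality the hypothesis becomes $E_S=F_S^\top$ on $S$, and we take $G_S=E_S$.

In case (iii), let $G_S(x)$ consist of the controls $(v_{S'}(x)\alpha,c_{S'},\ell_{S'}(x))$ with $S'\succeq S$, $\alpha\in V_S$ and $|\alpha|\le1$. A convex combination with velocity in $V_S$ is unchanged if each of its velocities is projected onto $V_S$. Hence $\co G_S=F_S^\top$.
\end{proof}

We shall use the following representation of the scheme. From the vertex $X_k$, the controller picks $z_k\in G(X_k)$ as a function of the past. The next position $X_{k+1}$ is a random vertex of the smallest simplex containing the \emph{foot} $X_k+hb_k$, with the barycentric coordinates of the foot as probabilities. The state $Z_k=(X_k,D_k,L_k)$ of this \emph{chain} is given by
\[
Z_0=(x,0,0),\qquad Z_{k+1}=Z_k+hz_k+(\xi_{k+1},0,0),
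\]
where the $\xi_k$ are martingale differences with $|\xi_k|\le\dx$. By backward induction,
\begin{equation}\label{eq:chain}
\cT^n\phi(x)=\inf\E\Big[\sum_{k<n}\Pi_kh\ell_k+\Pi_n\phi(X_n)\Big],\qquad\Pi_k=\prod_{i<k}(1-hc_i),
\end{equation}
where the infimum is over all strategies. We also allow the \emph{meshless} chain, in which every point is a vertex, $\xi_k=0$ and $\dx=0$.

Given a small time $\tau$, we introduce the scales
\[
\tau_j=\tau^{\,d+1-j},\qquad j=0,\dots,d,
\]
so that $\tau_d=\tau$ and $\tau_{j-1}=\tau\tau_j$. We also set $A=10M/\delta$. The next lemma divides a path into pieces, each of which can be replaced by a motion in a single convex set.

\begin{lem}\label{lem:straight}
Let $\tau$ be small enough and let $X:[0,\tau]\to\R^N$ be $2M$-Lipschitz. Put $B_*=B(X(0),r_*)$, $V=V_{S_{B_*}}$ and $Q=Q_{S_{B_*}}$. There are times $0=t_0<\dots<t_m=\tau$, strata $S_i$ meeting $B_*$ and closed convex sets $P_i=P_i+V$ such that, with
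\begin{gather*}
\theta_i=t_i-t_{i-1},\qquad \rho_i=\dist(X(t_{i-1}),P_i)+\dist(X(t_i),P_i),\\
\cC_i=\{y\in B_*:|Q(y-X(t_{i-1}))|<A(\theta_i+\rho_i+\tau_0)\},
\end{gather*}
the following properties hold.
\begin{itemize}
\item[(a)] For $t_{i-1}<t<t_i$, the stratum of $X(t)$ is $\succeq S_i$.
\item[(b)] If $S_i$ is not open, then $P_i=\aff S_i$ and $P_i\cap\cC_i\subset S_i$. If $S_i$ is open, then $P_i$ is $\R^N$ or a half-space, $P_i\cap\cC_i\subset\overline{S_i}$ and $\rho_i=0$.
\item[(c)] If a simplex of an adapted triangulation lies in $\cC_i$ and its relative interior meets $P_i$, then it lies in $P_i$.
\item[(d)] $\sum_i\rho_i\le C\tau^2$, and every interval of length $\tau_1$ contains at most $C$ of the $t_i$. In particular $m\le C\tau/\tau_1$ and $m\tau_0\le C\tau^2$.
\end{itemize}
\end{lem}
\begin{proof}
Let $\Lambda_1=5\Lambda A$, and assume $5A\tau\le r_*$ and $2\Lambda_1\tau\le1$. Call an interval $[s,t]$ \emph{$j$-regular} if $t-s\le\tau_j$ and, on it, $X$ stays at distance at least $\Lambda_1\tau_j$ from the strata of depth greater than $j$. The interval $[0,\tau]$ is $d$-regular. We show by induction on $j\ge1$ that a $j$-regular interval has a partition satisfying (a)--(c), with $\sum\rho_i\le C_j\tau_{j-1}$ and with at most $C_j$ points in any interval of length $\tau_1$. Since $\tau_{d-1}=\tau^2$, this proves the lemma. Intervals reduced to a point are discarded throughout.

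Let $[s,t]$ be $j$-regular and let $B=B(X(s),4A\tau_j)$. Then $X([s,t])\subset B\subset B_*$. By Lemma \ref{lem:geo}(i), $S_B$ has depth at most $j$, and all other strata meeting $B$ have smaller depth. If $S_B$ meets $B$, then $B\cap S_B=B\cap\aff S_B$ by Lemma \ref{lem:geo}(ii).

\emph{The case $j=1$.} The set $\Sigma$ of points of $B$ lying in no open stratum is either empty or equal to $B\cap\aff S_B$. If $X$ meets $\Sigma$ on $[s,t]$, the interval between its first and last visit is one piece, with $S_i=S_B$ and $P_i=\aff S_B$. In the interior of each of the at most two remaining intervals, $X$ stays in one component of $B\setminus\Sigma$, and this component lies in an open stratum $S_i$. If $\Sigma$ is a hyperplane section of $B$, let $P_i$ be the closed half-space bounded by $\aff S_B$ which contains the component. Otherwise the component is dense in $B$, and we let $P_i=\R^N$. There are at most three pieces, all with $\rho_i=0$.

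\emph{The case $j\ge2$.} Suppose that on $[s,t]$ the path comes within distance $\Lambda_1\tau_{j-1}\le\tau_j/2$ of a stratum of depth $j$. This stratum meets $B$, so it is $S_B$. The interval between the first and last such time is one piece, with $S_i=S_B$, $P_i=\aff S_B$ and $\rho_i\le2\Lambda_1\tau_{j-1}\le\tau_j$. Whether or not this piece exists, at most two intervals remain. Cut each of them into intervals of length $\tau_{j-1}$, followed possibly by a shorter one. These are $(j-1)$-regular, and we apply the induction hypothesis to them. There are at most $3/\tau$ of them, so
\[
\sum\rho_i\le2\Lambda_1\tau_{j-1}+3\tau^{-1}C_{j-1}\tau_{j-2}=(2\Lambda_1+3C_{j-1})\tau_{j-1}.
\]
An interval of length $\tau_1$ meets at most six of them, so it contains at most $6C_{j-1}+2$ points of the partition.

It remains to check (a)--(c) for a piece created in the ball $B$. Property (a) holds by construction and Lemma \ref{lem:geo}(i). Property (b) holds with $B$ in place of $\cC_i$. Every stratum meeting $B$ meets $B_*$, so its direction contains $V$, and therefore $P_i+V=P_i$. Since $\theta_i,\rho_i,\tau_0\le\tau_j$, for $y\in\cC_i$ the point $y'=X(t_{i-1})+Q(y-X(t_{i-1}))$ belongs to $B$. We have $y-y'\in V$, so $y$ and $y'$ lie in the same stratum. This gives (b), and it also gives $\partial P_i\cap\cC_i=S_B\cap\cC_i$ when $P_i$ is a half-space.

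If $S_i$ is not open, (c) follows from (b) and adaptedness. If $P_i$ is a half-space, adaptedness shows that the relative interior of the simplex is contained in $\partial P_i$ or disjoint from it, and (c) follows again.
\end{proof}

In the next two propositions we assume [A1]--[A3] and [S], that $\tau$ is small enough, and that
\begin{equation}\label{eq:scales}
\tau=nh\ \text{ with } n\in\mathbb N,\qquad h\le\tau_0,\qquad \dx\le\delta h/2,\qquad \dx^2/h\le\tau^2\tau_1 .
\end{equation}
In particular, one step changes the state of the chain by at most $2Mh$.

\begin{pro}\label{pro:track}
Let $Z=(X,D,L):[0,\tau]\to\R^{N+2}$ be $2M$-Lipschitz, with $Z(0)=(x,0,0)$ and $x$ a vertex. Apply Lemma \ref{lem:straight} to $X$ and set
\[
\gamma_i=\dist\big(Z(t_i)-Z(t_{i-1}),\,\theta_iF_{S_i}(x)\big).
\]
Then there is a strategy whose chain $Z'_k$, started at $x$, satisfies
\[
\E|Z'_n-Z(\tau)|\le C\Big(\tau^2+\sum_i\gamma_i\Big).
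\]
The same holds for the meshless chain.
\end{pro}
\begin{proof}
We first explain how to steer the chain towards a closed convex set $P=P+V$. Let $y\in B_*\setminus P$ be the current position, $\bar y$ its nearest point in $P$, and $r=|\bar y-y|$. Then $\bar y-y\in V^\perp$. Since $y$ lies in the closure of an open stratum, Lemma \ref{lem:geo}(iii) provides $z\in G(y)$ with $hQb=\min\{1,\delta h/r\}(\bar y-y)$. If $r>\delta h$, this step reduces the distance to $P$ by at least $\delta h-\dx\ge\delta h/2$. If $r\le\delta h$, the foot belongs to $P$.

The strategy has $m$ stages, after which it continues arbitrarily. Stage $i$ consists of three phases. Let $g_{i-1}=|Q(X'-X(t_{i-1}))|$ at its beginning, so that $g_0=0$.
\begin{itemize}
\item[1.] Steer towards $X(t_{i-1})+V$ until the distance is at most $\delta h$. This takes time at most $2g_{i-1}/\delta$.
\item[2.] Steer towards $P_i$ until a position $y_i\in P_i$ is reached. By (c), this takes time at most $2\rho_i/\delta+3h$. Hence $|Q(y_i-X(t_{i-1}))|\le C(\rho_i+h)$.
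\item[3.] Move for a time between $\theta_i-Ch$ and $\theta_i$, with all feet in $P_i$, as described below. By (c) the chain stays in $P_i$.
\end{itemize}
The use of (b), (c) and Lemma \ref{lem:geo}(iii) is justified by induction on the steps. Indeed, these durations give $g_i\le C(\theta_i+\rho_i+h)$, so by (d) the $m$ stages take time at most $C\tau$. The chain and the simplices it uses thus stay within $C\tau$ of $x$, and in particular in $B_*$. In phases 2 and 3, every point $y$ of these simplices satisfies
\[
|Q(y-X(t_{i-1}))|\le\delta h+2M(2\rho_i/\delta+4h+\theta_i),
\]
so it belongs to $\cC_i$ by the choice of $A$.

Let $\Xi_i$ be the largest norm of a partial sum of the $\xi_k$ from the start of phase 3 to a step of that phase, and put
\[
R_i=\gamma_i+\rho_i+h+\tau\theta_i+\Xi_i .
\]
We now define phase 3 in such a way that
\begin{equation}\label{eq:run}
\text{the increment of $Z'$ in phase 3 differs from $Z(t_i)-Z(t_{i-1})$ by at most $CR_i$.}
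\end{equation}
Fix $z=(b,c,\ell)\in F_{S_i}(x)$ with $|Z(t_i)-Z(t_{i-1})-\theta_iz|=\gamma_i$.

\emph{Suppose that $S_i$ is not open.} Then $\theta_i|Q_{S_i}b|\le\gamma_i+\rho_i$ and $y_i\in S_i$. By [A2] and \eqref{eq:tang} there is $z^\top\in F_{S_i}^\top(y_i)$ with $\theta_i|z^\top-z|\le C(\gamma_i+\rho_i+\tau\theta_i)$. By [S] and Carath\'eodory's theorem, $z^\top$ is a convex combination $\sum_{p=1}^{N+3}\mu_pz^p$ of elements of $G_{S_i}(y_i)$. For each $p$ in turn, make $\lfloor\mu_p\theta_i/h\rfloor$ steps, using at the position $y$ an element of $G_{S_i}(y)$ nearest to $z^p$. This element is within $C\tau$ of $z^p$. The feet lie in $P_i$, the chain stays in $S_i$, and \eqref{eq:run} follows.

\emph{Suppose that $S_i$ is open,} so that $F_{S_i}=E_{S_i}$. Make $\lfloor\theta_i/h\rfloor$ steps, which we number from $0$. By (b), $E_{S_i}(X'_k)\subset G(X'_k)$. Let $\tilde z_k$ be the element of $E_{S_i}(X'_k)$ nearest to $z$, so that $|\tilde z_k-z|\le C\tau$. If $P_i=\R^N$, we use $\tilde z_k$, and \eqref{eq:run} is clear.

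Otherwise $P_i=\{\psi\ge0\}$, where $\psi$ is affine with unit gradient $\nu\in V^\perp$, and we argue as for Skorokhod's reflection. By Lemma \ref{lem:geo}(iii) there is $z_k^+\in E_{S_i}(X'_k)$ with $\nu\cdot b_k^+=\delta$. We use the control
\[
z_k=(1-\lambda_k)\tilde z_k+\lambda_kz_k^+,
\]
with the least $\lambda_k\in[0,1]$ for which the foot belongs to $P_i$. If $\lambda_k>0$, then the foot is on $\partial P_i$ and $\nu\cdot\tilde b_k<0$, whence $\nu\cdot(b_k-\tilde b_k)\ge\delta\lambda_k$. If $p$ is the last step with $\lambda_p>0$, we get
\[
0=\psi(X'_p+hb_p)\ge\psi(y_i)+(p+1)h\,\nu\cdot b+\delta h\sum_k\lambda_k-C\tau\theta_i-\Xi_i .
\]
The affine function $s\mapsto\psi(X(t_{i-1}))+s\,\nu\cdot b$ is nonnegative at $0$ and at least $-\gamma_i$ at $\theta_i$, because $\rho_i=0$. Also $|\psi(y_i)-\psi(X(t_{i-1}))|\le Ch$. Hence $h\sum_k\lambda_k\le CR_i$, and \eqref{eq:run} holds.

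By \eqref{eq:run} and the bound in phase 2, $g_i\le CR_i$. Thus phases 1 and 2 of all the stages together take time at most $C\sum R_i$. At the end of stage $m$, the elapsed time and the state therefore differ from $\tau$ and $Z(\tau)$ by at most $C\sum R_i$. As the chain has bounded speed, $|Z'_n-Z(\tau)|\le C\sum R_i$.

Phase 3 starts at a stopping time and has at most $\theta_i/h$ steps, so Doob's inequality gives $\E\,\Xi_i\le2\dx\sqrt{\theta_i/h}$. By the Cauchy-Schwarz inequality, (d) and \eqref{eq:scales},
\[
\sum_i\E\,\Xi_i\le2\sqrt{m\tau\,\dx^2/h}\le C\tau^2 .
\]
Finally, $\sum_i(\rho_i+h+\tau\theta_i)\le C\tau^2$ by (d).
\end{proof}

\begin{pro}\label{pro:cons}
For every bounded Lipschitz function $\phi$ and every vertex $x$,
\[
|\cT^n\phi(x)-\cS_\tau\phi(x)|\le CC_\phi\,\tau^2,\qquad C_\phi=1+\|\phi\|_\infty+\Lip\phi .
\]
\end{pro}
\begin{proof}
The function $\Phi(X,D,L)=L+(1-D)\phi(X)$ is $CC_\phi$-Lipschitz for $0\le D\le1$. Expanding the discounts in the definition of $\cS_\tau$ and in \eqref{eq:chain}, we find
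\[
\cS_\tau\phi(x)=\inf\Phi(Z(\tau))+O(C_\phi\tau^2),\qquad \cT^n\phi(x)=\inf\E\,\Phi(Z_n)+O(C_\phi\tau^2).
\]
Let $Z$ be a trajectory from $x$. By (a), $\dot Z\in F_{S_i}(X)$ almost everywhere on the $i$-th piece, so [A2] and convexity give $\gamma_i\le C\tau\theta_i$. Proposition \ref{pro:track} then yields $\cT^n\phi(x)\le\cS_\tau\phi(x)+CC_\phi\tau^2$.

For the converse, fix any strategy. For each of its finitely many outcomes, let $Z(t)$ and $\Xi(t)$ be the linear interpolants in time of $Z_k$ and $\xi_1+\dots+\xi_k$, and apply Lemma \ref{lem:straight} to the resulting path. By (a), the steps starting in $(t_{i-1},t_i)$ use controls in $F_{S_i}(X_k)$. They cover the piece except for an initial part of length at most $h$. Hence
\[
\gamma_i\le C(\tau\theta_i+h)+|\Xi(t_i)-\Xi(t_{i-1})| .
\]
The $t_i$ need not be stopping times. We therefore divide $[0,\tau]$ into at most $2\tau/\tau_1$ deterministic intervals $J$ of length at most $\tau_1$. By (d),
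\[
\sum_i|\Xi(t_i)-\Xi(t_{i-1})|\le C\sum_J\osc_J\Xi .
\]
Since $h\le\tau_1$, Doob's inequality gives $\E\osc_J\Xi\le C\dx\sqrt{\tau_1/h}\le C\tau\tau_1$. It follows that $\E\sum_i\gamma_i\le C\tau^2$.

Now fix an outcome, and apply Proposition \ref{pro:track} to its path $Z$ with the meshless chain of step $\tau/k$, $k\ge n$. As $k\to\infty$, a subsequence of these Euler polygons converges to a trajectory $\bar Z$ from $x$ with $|\bar Z(\tau)-Z_n|\le C(\tau^2+\sum\gamma_i)$. Therefore
\[
\cS_\tau\phi(x)\le\Phi(Z_n)+CC_\phi\Big(\tau^2+\sum_i\gamma_i\Big).
\]
We conclude by taking the expectation and then the infimum over strategies.
\end{proof}

\begin{theo}\label{thm:main}
Consider a finite flat stratification of depth $d\ge1$, and assume [A1]--[A3] and [S]. Let $0<h<1/M$, let the triangulation be adapted with $\dx\le\delta h/2$, and let $\eps_d$ be as in \eqref{eq:rate}.
\begin{itemize}
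\item[(i)] If $\Um$ is Lipschitz, as in the cases of Remark \ref{rem:lip}, then
\[
\|\uh-\Um\|_\infty\le C\Big(h^{\frac1{d+1}}+\big(\dx^2/h\big)^{\frac1{d+2}}\Big).
\]
\item[(ii)] In general, $\|\uh-\Um\|_\infty\le C\eps_d^{\,\bar c/K}$ for any $K>\bar c$ for which \eqref{eq:shadow} holds.
\end{itemize}
The constants are independent of $h$ and of the triangulation.
\end{theo}
\begin{proof}
Since both functions are bounded, we may assume that $\eps_d$ is small. Choose $\tau=nh\in[\eps_d,2\eps_d]$. Then $h\le\tau^{d+1}$ and $\dx^2/h\le\tau^{d+2}$, so \eqref{eq:scales} holds. Denote by $\|\cdot\|$ the supremum over the vertices. For this norm $\cT^n$ is a contraction with factor $e^{-\bar c\tau}$.

(i) We have $\uh=\cT^n\uh$ and $\Um=\cS_\tau\Um$. By Proposition \ref{pro:cons},
\[
\|\uh-\Um\|\le e^{-\bar c\tau}\|\uh-\Um\|+C\tau^2 ,
\]
so $\|\uh-\Um\|\le C\tau$. Interpolation adds at most $\dx\Lip\Um\le C\tau$.

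(ii) Let $\phi_t=\cS_t0$ and $T=k\tau$. For $j<k$, Propositions \ref{pro:lip} and \ref{pro:cons} give
\begin{equation}\label{eq:tele}
\|\cT^{n(j+1)}0-\phi_{(j+1)\tau}\|\le e^{-\bar c\tau}\|\cT^{nj}0-\phi_{j\tau}\|+Ce^{(K-\bar c)T}\tau^2 .
\end{equation}
Hence $\|\cT^{nk}0-\phi_T\|\le C\tau e^{(K-\bar c)T}$, and the interpolation error of $\phi_T$ obeys the same bound. Moreover $\|\uh-\cT^{nk}0\|$ and $\|\Um-\phi_T\|_\infty$ are at most $Me^{-\bar cT}/\bar c$. It remains to choose $T$ within $\tau$ of $K^{-1}\log(1/\tau)$.
\end{proof}

With the weaker regularity assumed in \cite{CC}, the same argument gives convergence without requiring $\dx/h\to0$.

\begin{cor}\label{cor:conv}
Let $E_S(x)=\{(b_S(x,\alpha),c_S,\ell_S(x,\alpha)):\alpha\in A_S\}$, where $A_S$ is a compact metric space, $b_S$ and $\ell_S$ are continuous, and $b_S$ is locally Lipschitz in $x$, uniformly in $\alpha$. Assume [A1], [A3] and one of the conditions (i)--(iii) of Proposition \ref{pro:S}. Then $\uh\to\Um$ locally uniformly as $h\to0$ with $\dx\le\delta h/2$.
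\end{cor}
\begin{proof}
Fix $R,T,\zeta>0$. Up to time $T+1$, all trajectories and chains starting in $B(0,R+1)$ remain in a fixed ball. On bounded sets the maps $E_S$ are uniformly continuous, and so are the maps $G_S$ built in Proposition \ref{pro:S}. This suffices for Lemma \ref{lem:geo}(iii) on bounded sets. In Propositions \ref{pro:track} and \ref{pro:cons}, the Lipschitz continuity of these maps served only to compare their values at points $O(\tau)$ apart. Hence Proposition \ref{pro:cons} holds on the ball with $o(\tau)$ in place of $\tau^2$.

Replace each $\ell_S$ by a bounded Lipschitz function within $\zeta$ of it near the ball, convexify the control sets, and let $\phi_t$ be the function $\cS_t0$ of the new problem. The proof of Proposition \ref{pro:lip} is local, so the $\phi_t$, $t\le T+1$, are equi-Lipschitz on bounded sets. The two problems have the same paths $(X,D)$, so $|\cS_\tau\phi_t-\phi_{t+\tau}|\le\zeta\tau$ on the ball. Summing as in \eqref{eq:tele}, over the vertices that can be reached at each time, we obtain
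\[
\limsup_{h\to0}\ \sup_{B(0,R)}|\uh-\Um|\le C(\zeta+e^{-\bar cT}),
\]
with $C$ depending only on $M$ and $\bar c$. Now let $\zeta\to0$ and $T\to\infty$.
\end{proof}

\begin{rem}
For a given mesh, the bound in Theorem \ref{thm:main}(i) is best for $h\simeq\dx^{(2d+2)/(2d+3)}$, where it is of order $\dx^{2/(2d+3)}$. The choice $h\simeq\sqrt\dx$, used in the tests of \cite{CC}, gives the bound $\dx^{1/(2d+2)}$.
\end{rem}

\section{Examples and optimality of the estimate}\label{sec:ex}
In this section all discount factors equal $1$, and controls are written as $(b,\ell)$. We first show that [S] cannot be omitted. The example rests on the singular, or ``pull-pull'', trajectories of Barles, Briani and Chasseigne \cite{BBC}. It satisfies the hypotheses of \cite[Theorem 3.4]{CC}.

\begin{pro}\label{pro:counter}
Stratify $\R$ by $\{0\}$ and $S_\pm=\{\pm x>0\}$. Let $w(x)=\min\{|x|,1\}$ and
\[
E_{S_\pm}(x)=\{(b,\,6w(x)\mp b):|b|\le1\},\qquad E_{\{0\}}(x)=\{(0,0)\}.
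\]
Then $\Um(0)=-1$, whereas the scheme with $G=G_0$ satisfies $\uh(0)\ge-h$ whenever $h+\dx\le1/2$.
\end{pro}
\begin{proof}
All running costs are at least $-1$, and $\BL(0)$ contains the midpoint $(0,-1)$ of $(1,-1)$ and $(-1,-1)$. Thus $\Um(0)=-1$.

At a vertex with $|x|\le1/2$, each control in $G_0(x)$ has $\ell=6|x|-\sigma b$ for some $\sigma=\pm1$ with $\sigma x=|x|$. Also $I[w](x+hb)=|x+hb|\ge|x|+h\sigma b$. Hence
\[
(1-h)I[w](x+hb)+h\ell\ge|x|-h(|x|+h)+6h|x|\ge w(x)-h^2 .
\]
At the other vertices, $\ell\ge2$ and $(1-h)I[w](x+hb)\ge w(x)-2h$. So $\cT w\ge w-h^2$ at all vertices, that is, $\cT(w-h)\ge w-h$. By monotonicity, $\uh\ge w-h$ at the vertices.
\end{proof}

We turn to the optimality of the exponents. Fix $d\ge1$, and use coordinates $(y,x_1,\dots,x_d)$ in $\R^{d+1}$, with basis $e_0,\dots,e_d$. Put
\[
\Gamma=\{y=x_1=0\},\qquad H_j=\{y=x_{j+1}\}\quad(1\le j<d),\qquad \mathbf e=e_1+\dots+e_d,\qquad\chi=\min\{|y|,1\}.
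\]

\noindent{\bf Problem 1.} In the coordinates $(y,x_1),x_2-y,\dots,x_d-y$, the strata are the products of $\{0\}$ or $\R^2\setminus\{0\}$ with $d-1$ factors equal to $\{0\}$, $(0,\infty)$ or $(-\infty,0)$. The depth is $d$. The set $E_S$ is the convex hull of the following controls.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Controls & Strata\\ \hline
$(\pm e_0,0)$, $(-\chi e_d,0)$, and $(b,1)$ with $|b|\le1$ & all $S$\\
$(-e_j,0)$ & $S\subset H_j$\\
$(\mathbf e,-1)$ & $S\subset\Gamma$\\ \hline
\end{tabular}
\end{center}
Here $G_0=\BL$, so there is only one scheme, and it satisfies [S].

\medskip
\noindent{\bf Problem 2.} This variant has tangent data. The strata are the faces of the arrangement of the $d+1$ independent hyperplanes $\{y=0\}$, $\{x_1=0\}$, $H_1,\dots,H_{d-1}$, so the depth is $d+1$.
\begin{itemize}
\item For open $S$, $E_S$ is the convex hull of the first row of the table, except that $(-\chi e_d,0)$ is omitted if $S\subset\{x_1<0\}$.
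\item For $S\subset H_j\cap\{x_1>0\}$ of codimension one, $E_S$ is the segment from $(0,0)$ to $(-e_j,0)$.
\item For $S\subset\{y=0,\,x_1<0\}$ of codimension one, $E_S$ is the segment from $(0,0)$ to $(\mathbf e,-1)$.
\item For all other strata, $E_S=\{(0,0)\}$.
\end{itemize}
Both problems are fully controllable and satisfy [A1]--[A3] with $\delta=1/2$.

We use the same mesh for both. The Freudenthal triangulation of step $a$ in coordinates $(p_0,\dots,p_d)$ is cut out by the hyperplanes $p_i\in a\mathbb Z$ and $p_i-p_k\in a\mathbb Z$. We take it in the coordinates $(y,x_1-y,x_2,\dots,x_d)$ inside the wedge $\{x_1\ge y\ge0\}$, and in the coordinates $(y,x_1,\dots,x_d)$ outside. The two triangulations agree on the boundary of the wedge. The resulting mesh is adapted, has vertex set $a\mathbb Z^{d+1}$, and has $\dx=a\sqrt{d+4}$. For every vertex $v$ and $j\ge1$, the segment $[v,v+ae_j]$ is an edge. If $v$ has $y=0$ and $x_1\ge0$, then $[v,v+ae_0+2ae_1]$ is an edge as well.

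\begin{theo}\label{thm:sharp}
There is $c_d>0$ such that, in both problems, for every $G$ with $G_0\subset G\subset\BL$, all small $h$ and all $a\le h$,
\[
\Um(0)=0,\qquad \uh(0)\le-c_d\,\eps_d .
\]
In particular, in Problem 1 we have $c_d\eps_d\le\|\uh-\Um\|_\infty\le C\eps_d$ for small $h$ and all $\dx\le h/4$. Neither exponent in Theorem \ref{thm:main}(i) can be improved.
\end{theo}
\begin{proof}
\emph{The value function.} The control $(0,0)$ is available everywhere, so $\Um\le0$. Along a trajectory, the velocity $b=(b_0,\dots,b_d)$ is tangent to the current stratum at almost every time. Write the control as a convex combination, with weight $\lambda$ on $(\mathbf e,-1)$ and total weight $\mu$ on the controls of cost $1$. Then $\ell=\mu-\lambda$.

Suppose that the position is in $\Gamma$ and that $\lambda>\mu$. Then $\chi=0$ and $b_0=b_1=0$. For $j\ge1$ we have $b_j\ge\lambda-\mu>0$, unless $j<d$ and the position is in $H_j$. In the latter case tangency gives $b_{j+1}=b_0=0$. Starting from $b_1=0$, we obtain successively $b_2=\dots=b_d=0$, which contradicts $b_d>0$. Hence $\ell\ge0$ on $\Gamma$. In Problem 1, $\lambda=0$ outside $\Gamma$, so $\Um\equiv0$.

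In Problem 2, the same argument gives $\ell\ge0$ where $x_1\ge0$. Where $x_1<0$, we have $b_1\ge\lambda-\mu=-\ell$. Thus $\ell\ge\dot f$ almost everywhere, where $f=\max\{-x_1,0\}$. A trajectory from $0$ therefore costs at least $\int_0^\infty e^{-t}\dot f\,dt=\int_0^\infty e^{-t}f\,dt\ge0$, and $\Um(0)=0$.

\emph{The scheme.} The chain can use the rewarded control for one step each time it visits $\Gamma$. We build a strategy that returns to $\Gamma$ often, by treating $x_1,\dots,x_d$ as the digits of a counter. It keeps all coordinates nonnegative, and its controls belong to $G_0$ in both problems. Let
\[
\eta=\max\big\{h^{1/(d+1)},(a^2/h)^{1/(d+2)}\big\}\le\tfrac12,\qquad \bar h=a\lfloor h/a\rfloor\in(h/2,h].
\]
Let $r\in[\eta^{d+1}/2,\eta^{d+1}]$ be the largest multiple of $\bar h$ not exceeding $\eta^{d+1}$. The strategy is made of three operations.

\emph{Collecting.} This operation starts on $\Gamma$. On $\Gamma$, use $(\bar h/h)(\mathbf e,-1)$: the foot is a vertex, and the reward is $\bar h$. At a vertex with $x_1>0$ and $y\in\{0,a\}$, use the velocity $(a/2-y)e_0/h$ at zero cost. The foot is the midpoint of an edge parallel to $e_0+2e_1$, so $(y,x_1)$ becomes $(0,x_1-a)$ or $(a,x_1+a)$ with equal probabilities. In particular the chain is on $\Gamma$ whenever $x_1=0$. Stop as soon as $x_1$ or the reward $g$ gathered in this operation reaches $r$.

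The process $x_1-g$ is a martingale bounded by $r$, and each random step adds $a^2$ to its quadratic variation. So the mean number of random steps is at most $r^2/a^2$. At the end, $\E g=\E x_1$ and $g+x_1\ge r$, whence
\[
g\le r,\qquad \E g\ge r/2 .
\]
If $\eta^{d+1}=h$, then $r=\bar h$ and the operation takes one step. Otherwise $a^2/h=\eta^{d+2}$, and its mean duration is at most $2r+hr^2/a^2$. In both cases the mean duration is at most $3\eta^d$. Each $x_j$ increases by at most $r$.

\emph{Resetting $x_j$, for $j<d$.} Move $y$ to the value $x_{j+1}$, reduce $x_j$ to $0$ along $H_j$, and move $y$ to $0$. Use steps of length $\bar h$, ending each of these motions with a shorter multiple of $a$ if necessary. All feet are vertices, the cost is zero, and the duration is at most $C(x_j+x_{j+1}+h)$.

\emph{Resetting $x_d$.} Move $y$ to a multiple of $a$ in $[\eta,2\eta]$. Use the velocity $-\min\{y,x_d/h\}e_d$ until $x_d=0$, and then move $y$ to $0$. During the middle part the feet lie on edges parallel to $e_d$, so only $x_d$ changes, and it stays nonnegative. A step with $x_d>hy$ decreases $x_d$ by $hy$ in conditional mean, and any other step ends this part. The cost is zero, and the mean duration is at most $C(\eta+x_d/\eta)$.

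Let $n=\lceil1/\eta\rceil$ and start at the origin. For $k=1,\dots,n^d$, collect, and then reset every $x_j$ such that $n^{j-1}$ divides $k$. Afterwards stay at rest. At all times
\[
x_j\le n^{j-1}r\le C\eta^{d+2-j}.
\]
Hence, for each $j\le d$, a reset of $x_j$ has mean duration at most $C\eta^{d+1-j}$, and it is performed $n^{d+1-j}$ times. The total duration $T$ therefore satisfies $\E T\le C_1$, with $C_1$ depending only on $d$.

The total reward $g_{\rm tot}$ satisfies $g_{\rm tot}\le n^dr$ and $\E g_{\rm tot}\ge n^dr/2$. Since $\mathbb P(T>4C_1)\le1/4$,
\[
\E\big[g_{\rm tot}\mathbf 1_{\{T\le4C_1\}}\big]\ge n^dr/4\ge\eta/8 .
\]
All the running costs used are nonpositive, and $(1-h)^k\ge e^{-2kh}$. Letting the horizon tend to infinity in \eqref{eq:chain} with $\phi=0$, we obtain $\uh(0)\le-e^{-8C_1}\eta/8$. As $\eta$ is comparable to $\eps_d$, the proof is complete.
\end{proof}

\begin{rem}
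Problem 2 belongs to the class of \cite[Theorem 3.4]{CC}. It shows that, for tangent data and depth $d\ge2$, no bound better than $\eps_{d-1}$ is possible, while Theorem \ref{thm:main}(i) gives $\eps_d$. The order is thus asymptotic to $1/d$ in this subclass as well, but we have not determined its exact value.
\end{rem}

\end{document}
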